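# Iterated Filtering with Derivative Updates: Dimension-Free Global Guarantees under Complete-Data Concavity

Claude

*Autonomous unpublished manuscript*

**Abstract:** The log-likelihood of a partially observed Markov process is usually not concave. Tan proposed maximizing it by iterated filtering in which each particle follows its own derivative instead of a random walk, and left the analysis open. We show that first-order versions of this proposal search globally. Suppose that each term of the complete-data log-likelihood is concave and $G$-Lipschitz on a convex set of diameter $D$, and that the model is strongly mixing with bounded weight ratios. For any $T$ observations, an outer-loop version comes within $\epsilon T$ of the global maximum after $T\epsilon^{-O(1)}\exp(O(G^2D^2/\epsilon))$ simulator calls, whatever the number of parameters. For a fixed mixing constant, no algorithm can improve the order of this exponent. If the terms are $\lambda$-strongly concave with $G^2/\lambda$ bounded, the cost of coming within one log-likelihood unit is polynomial in $T$. An inner-loop version competes with the best parameter in a single pass. In the same class of models, ordinary iterated filtering and ascent along exact likelihood derivatives can need time exponential in the dimension. Concavity and mixing can both be relaxed, at costs that we state.

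**Keywords and phrases:** Iterated filtering, particle filter, global optimization, online learning.

## 1. Introduction

Iterated filtering fits a partially observed Markov process (POMP) by running a particle filter through the data repeatedly. In the IF2 algorithm [15], each particle carries its own parameter. The parameters take a random walk, and resampling keeps those that explain the data.

**The issue:** A random walk explores globally, but covering a $p$-dimensional parameter space takes effort exponential in $p$. Gradient methods based on automatic differentiation cope with large $p$, but their guarantees are local.

Tan [22, Section 5.2] proposed combining the two by letting each particle of IF2 take derivative steps, either at every timestep (the inner loop) or between passes (the outer loop). The analysis was left for future work [22, Section 8.2]. We ask whether such a method still searches globally, and how its cost depends on $p$.

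**Why a global guarantee is possible:** In many models the log-likelihood would be concave if the latent path were known, and a particle does know its own path. If it happens to draw latent values typical of the best parameter, its gradient steps carry it toward that parameter, across any valley in the likelihood. The regret bound for online gradient ascent limits how unlikely such draws are, and this bound does not involve $p$.

**The plug-and-play property:** The algorithms never evaluate the transition density of the latent process. As in [22, Section 3.4], each elementary random draw of the simulator is either reparametrized or contributes the derivative of its own log-density.

### 1.1. Previous Literature

Ionides et al. [15] prove asymptotic convergence of IF2 to the maximum likelihood estimate. Chen et al. [8] treat perturbations that vanish over time, with finite-particle constants whose growth is not controlled. Tan et al. [23] follow IF2 by gradient ascent, and prove linear convergence within a region where the log-likelihood is strongly concave. Tadić and Doucet [21] show that recursive particle estimation approaches a neighborhood of the stationary points.

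Gradient moves inside a particle filter appear in de Freitas et al. [9] and Akyildiz and Míguez [2]. Celeux and Diebolt [7] used imputation noise to help EM avoid poor solutions, and Delyon et al. [11] prove local convergence of a related scheme. General global bounds for noisy gradient methods, such as those of Raginsky et al. [20], are exponential in the dimension.

Dimension-free exponents are known for some nonconvex problems without latent dynamics. Kumar et al. [16] guess the cluster labels of a subsample. Diakonikolas et al. [12] enumerate the possible runs of an online learner, which is the closest precedent for our argument. Zhang et al. [24] minimize Lipschitz losses of linear predictors with an exponent of order $\epsilon^{-2}\log(1/\epsilon)$. We know of no earlier dimension-free global guarantee for POMP likelihoods.

### 1.2. Our Contributions

Let $\ell$ be the log-likelihood of $T$ arbitrary observations and $\ell^*$ its maximum over a convex set of diameter $D$. Suppose that each complete-data term is $G$-Lipschitz, with Hessian at most a fixed matrix $A\succeq0$. Put $V=G^2+\operatorname{tr}A$, so that $V=G^2$ in the concave case. Suppose also that the weights, and the influence of the state on the future likelihood, vary by bounded factors. We prove the following.

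1. One pass of inner-loop updates with $J$ particles has expected log score at least $\ell^*-O(\log J+TVD^2/\log J+T/\sqrt J)$ (Theorem 3). With small steps and enough particles, repeated passes concentrate the swarm at the global maximum (Corollary 4).
2. Under strong mixing, outer-loop updates reach $\ell^*-\epsilon T$ with $T\epsilon^{-O(1)}\exp(O(VD^2/\epsilon))$ simulator calls. With $\lambda$-strongly concave terms and $G^2/\lambda$ bounded, they reach $\ell^*-1$ at polynomial cost (Theorem 7). Without strong mixing, the exponent is $O((1+VD^2)/\epsilon^2)$ (Corollary 8).
3. In the concave case, the exponents in Theorem 7 have optimal order. So does the bound in Theorem 3 when $J$ is a power of $T$ (Theorem 9).
4. IF2 and ascent along exact derivatives of $\ell$ can need $e^{\Omega(p)}$ trials on models where our bound does not depend on $p$ (Proposition 10).

## 2. Background

### 2.1. Partially-Observed Markov Processes

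Let $\Theta\subset\mathbb R^p$ be compact and convex with diameter at most $D$, and let $\Pi$ be the Euclidean projection onto it. The data $y^*_{1:T}$ are fixed and need not come from the model.

The latent process starts at $X_0=x_0$. Given $X_{t-1}=x$, the simulator makes random draws $Z_t$ with law $q_t(z|x,\theta)\,\nu_t(x,dz)$, where $q_t>0$. It returns $X_t=\Psi_t(x,Z_t)$, where $\Psi_t$ does not depend on $\theta$. Write $S_t=(X_{t-1},Z_t)$. The weight is the measurement density $g_t(s,\theta)=p(y_t^*|s,\theta)>0$, and the **complete-data term** is

$$f_t(\theta,s)=\log q_t(z|x,\theta)+\log g_t(s,\theta),\qquad s=(x,z).$$

The likelihood is

$$\mathcal L(\theta)=e^{\ell(\theta)}=\int\exp\Big(\sum_{t=1}^Tf_t(\theta,s_t)\Big)\prod_{t=1}^T\nu_t(x_{t-1},dz_t).$$

Normalizing the integrand gives the smoothing distribution $\pi^\theta$. We write $\pi_t^\theta$ for its marginal on $S_t$. For any $\theta,\theta^*\in\Theta$,

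$$\mathbb E_{\pi^\theta}\exp\Big(\sum_{t=1}^T\big[f_t(\theta^*,S_t)-f_t(\theta,S_t)\big]\Big)=\frac{\mathcal L(\theta^*)}{\mathcal L(\theta)}.\tag{1}$$

We also use the kernels and functions

$$R_t^\theta(x,dx')=\int e^{f_t(\theta,x,z)}\delta_{\Psi_t(x,z)}(dx')\,\nu_t(x,dz),\qquad h^\theta_{t,u}=R^\theta_{t+1}\cdots R^\theta_u1,\qquad h^\theta_{u,u}=1.$$

Thus $h^\theta_{t,u}(x)$ is the likelihood of $y^*_{t+1:u}$ given $X_t=x$.

### 2.2. The Particle Filter

The bootstrap filter keeps a weighted swarm $\mu_t$, starting from $\mu_0=\delta_{x_0}$. At time $t$, each of $J$ particles independently draws a parent from $\mu_{t-1}$, simulates one step, and receives the weight $w_{t,j}=g_t(S_{t,j},\theta)$. Then $\mu_t$ is the normalized weighted empirical measure, and

$$\hat{\mathcal L}_t=\frac1J\sum_{j=1}^Jw_{t,j},\qquad\hat\ell=\sum_{t=1}^T\log\hat{\mathcal L}_t.$$

The estimate $e^{\hat\ell}$ is unbiased for the likelihood of the model being simulated [10].

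### 2.3. Inequalities for Particle Averages

Part (b) below is the argument used for conditional particle filters in [3, 17].

**Lemma 1** (Averages with Bounded Ratios)**.** *Let $(a_j,\xi_j)$, $j\le J$, be i.i.d., with $a_j\ge0$ and $0<\xi_-\le\xi_j\le\xi_+\le\rho\,\xi_-$. Let $\bar\xi$ be the average of the $\xi_j$. Then:*

*(a) $\log\mathbb E\xi_1-\rho/J\le\mathbb E\log\bar\xi\le\log\mathbb E\xi_1$;*

*(b) $\mathbb E\big[\sum_ja_j/\sum_j\xi_j\big]\ge e^{-\rho/J}\,\mathbb Ea_1/\mathbb E\xi_1$;*

*(c) $\mathbb E\exp\big(s(\log\bar\xi-\mathbb E\log\bar\xi)\big)\le\exp(s^2\rho^2/(8J))$ for all real $s$.*

*Proof.* Scale so that $\mathbb E\xi_1=1$. The upper bound in (a) is Jensen's inequality. For the lower bound,

$$-\mathbb E\log\bar\xi\le\mathbb E\frac1{\bar\xi}-1=\mathbb E\frac{(\bar\xi-1)^2}{\bar\xi}\le\frac{\mathbb E\xi_1^2}{J\xi_-}\le\frac\rho J.$$

Since $\xi_1\le\rho$, the left side of (b) is at least $J\,\mathbb E[a_1/(\rho+\sum_{j\ge2}\xi_j)]$. By independence and Jensen's inequality, this is at least $J\,\mathbb Ea_1/(\rho+J-1)\ge e^{-\rho/J}\mathbb Ea_1$.

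Changing one $\xi_j$ changes $\log\bar\xi$ by at most $\rho/J$. Hence (c) is the bounded differences inequality [6]. □

### 2.4. Birkhoff's Contraction Theorem

For two positive functions, or two positive measures, Hilbert's distance is

$$d_H(a,b)=\log\inf\{C_+/C_-:\ C_-b\le a\le C_+b\}.$$

Suppose a kernel satisfies $R(x,\cdot)\le\kappa R(x',\cdot)$ for all $x,x'$. Acting on functions or on measures, it sends any two of them to within distance $2\log\kappa$. By Birkhoff's theorem [5], it also contracts $d_H$ by the factor $(\kappa-1)/(\kappa+1)$.

## 3. A Framework for Derivative Updates

### 3.1. Assumptions on the Model

**Assumption 1** (Semiconcave Complete-Data Terms)**.** Each $f_t(\cdot,s)$ is differentiable with $\|\nabla f_t\|\le G$. There are a matrix $A\succeq0$ and a number $\lambda\ge0$ such that, for all $t,s,\theta,\theta'$,

$$f_t(\theta',s)-f_t(\theta,s)\le\nabla f_t(\theta,s)^\top(\theta'-\theta)+\tfrac12(\theta'-\theta)^\top(A-\lambda I)(\theta'-\theta).$$

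We write $V=G^2+\operatorname{tr}A$ and take $\lambda=0$ unless stated otherwise. Concavity is the case $A=0$.

**Assumption 2** (Bounded Influence)**.** For some $K\ge2$ and all values of the arguments,

$$g_t(s,\theta)\le K g_t(s',\theta'),\qquad h^\theta_{t,u}(x)\le K^2h^\theta_{t,u}(x').$$

**Assumption 3** (Strong Mixing)**.** The law $P_t^\theta(x,\cdot)$ of $X_t$ given $X_{t-1}=x$ satisfies $P_t^\theta(x,\cdot)\le KP_t^\theta(x',\cdot)$ for all $t,\theta,x,x'$.

Assumption 3 and the bound on the weights give

$$R_t^\theta(x,\cdot)\le K^2R_t^\theta(x',\cdot),\tag{2}$$

which implies the bound on $h$ in Assumption 2.

**An example:** Consider a finite hidden Markov model with transition probabilities proportional to $\exp(\theta^\top\phi_t(x,x'))$ and emission probabilities proportional to $\exp(\theta^\top\chi_t(x',y))$. Let the covariate vectors $\phi_t,\chi_t$ have norm at most one, and let $\Theta$ be the centered ball of radius $D/2$. All three assumptions hold with $A=0$, $G=4$ and $K=\max(2,e^{2D})$, for any number of states and covariates. The function $\ell$ is in general not concave.

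**Reparametrized simulators:** These correspond to $q_t=1$ and $X_t=Z_{1:t}$, with $g_t$ computed by running the simulator at $\theta$ on the stored noise. The bound on $h$ holds for some $K$ if changing $Z_{1:t}$ changes $\log g_{t+k}$ by amounts that are uniformly summable in $k$. Assumption 3 fails in this representation, but Theorem 3 and Corollaries 4 and 8 do not use it.

### 3.2. A Gaussian Potential

**Definition 1** (Derivative Update)**.** Given a step size $\eta$ and a constant $c\ge1$, the update of $\theta$ at $(t,s)$ is

$$\theta^+=\Pi\big(\theta+\eta\nabla f_t(\theta,s)+\eta\zeta\big),\qquad\zeta\sim\mathcal N(0,4A/c).\tag{3}$$

When $A=0$ there is no random walk at all.

Fix a global maximizer $\theta^*$ of $\ell$, and put

$$\psi_\eta(\theta)=\exp\Big(-\frac{c\,\|\theta-\theta^*\|^2}{2\eta}\Big).$$

For $A=0$, the next lemma is the exponentiated one-step inequality of online gradient ascent [25, 14].

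**Lemma 2** (Growth of the Potential)**.** *Under Assumption 1, if $4\eta\|A\|\le1$, then*

$$\mathbb E_\zeta\,\psi_\eta(\theta^+)\ge\psi_\eta(\theta)\exp\Big(c\Big[f_t(\theta^*,s)-f_t(\theta,s)+\frac\lambda2\|\theta-\theta^*\|^2-2\eta V\Big]\Big).$$

*Proof.* Projection does not increase the distance to $\theta^*$, so we may omit it. Put $d=\theta-\theta^*$, $v=\nabla f_t(\theta,s)$ and $b=d+\eta v$. Gaussian integration gives

$$\mathbb E\exp\Big(-\frac{c\|b+\eta\zeta\|^2}{2\eta}\Big)=\det(I+4\eta A)^{-1/2}\exp\Big(-\frac c{2\eta}\,b^\top(I+4\eta A)^{-1}b\Big).$$

The determinant factor is at least $e^{-2c\eta\operatorname{tr}A}$. Also $(I+4\eta A)^{-1}\preceq I-2\eta A$, so the exponent is at least $c[-\|b\|^2/(2\eta)+b^\top Ab]$. Now

$$-\frac{\|b\|^2}{2\eta}\ge-\frac{\|d\|^2}{2\eta}-v^\top d-\frac{\eta G^2}2,\qquad b^\top Ab\ge\tfrac12d^\top Ad-\eta^2v^\top Av\ge\tfrac12d^\top Ad-\frac{\eta G^2}4.$$

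Assumption 1 gives $-v^\top d+\frac12d^\top Ad\ge f_t(\theta^*,s)-f_t(\theta,s)+\frac\lambda2\|d\|^2$. The remaining terms total $-c\eta(\frac34G^2+2\operatorname{tr}A)\ge-2c\eta V$. □

**Remark:** The factor $\exp(f_t(\theta^*,s)-f_t(\theta,s))$ is the off-policy correction of [22, Section 3.2], which converts a particle simulated at $\theta$ into one for $\theta^*$. Lemma 2 says that a gradient step supplies this correction, although the algorithm does not know $\theta^*$.

## 4. Numerical Optimization with Derivative Updates

### 4.1. Updates in the Inner Loop

> **Algorithm 1: Inner-Loop Derivative Updates**
>
> **Input:** Number of particles $J$, step size $\eta$, any $\theta_0\in\Theta$
>
> Set $\mu_0=\delta_{(x_0,\theta_0)}$. For $t=1,\dots,T$:
>
> 1. Independently for $j=1,\dots,J$, draw $(x,\theta)\sim\mu_{t-1}$ and simulate $Z$ from $x$ at $\theta$.
> 2. Set $w_{t,j}=g_t(x,Z,\theta)$ and $x_{t,j}=\Psi_t(x,Z)$. Let $\theta_{t,j}$ be the update (3) of $\theta$ at $(t,(x,Z))$, with $c=1$.
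> 3. Set $\hat{\mathcal L}_t=J^{-1}\sum_jw_{t,j}$ and $\mu_t\propto\sum_jw_{t,j}\delta_{(x_{t,j},\theta_{t,j})}$.
>
> **Return** $\hat\ell=\sum_t\log\hat{\mathcal L}_t$ and $\mu_T$. To iterate, reset the latent states to $x_0$ and keep the parameters and weights.

Step 1 does not use $y_t^*$. Hence $\hat{\mathcal L}_t$ is a forecast density evaluated at $y_t^*$, and $\hat\ell$ is the log score of a sequential forecaster.

### 4.2. Updates in the Outer Loop

> **Algorithm 2: Outer-Loop Derivative Updates**
>
> **Input:** Number of particles $J$, iterations $M$, lag $B\ge1$, step sizes $\eta_m$, constant $c$, any $\theta_1\in\Theta$
>
> For $m=1,\dots,M$:
>
> 1. Run the bootstrap filter at $\theta_m$ and record $\hat\ell_m$.
> 2. Draw $t$ uniformly from $\{1,\dots,T\}$. Draw one particle from $\mu_{\min(t+B,T)}$, and let $s$ be the value of $S_t$ on its ancestral line.
> 3. Let $\theta_{m+1}$ be the update (3) of $\theta_m$ at $(t,s)$, with step size $\eta_m$.
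>
> **Return** the $\theta_m$ with the largest $\hat\ell_m$, denoted $\hat\theta$.

Step 2 combines fixed-lag smoothing [19] with subsampling of timesteps, as in [1]. It uses one ancestral line rather than an average, because the variation between lines drives the global search.

### 4.3. Relationship to Tan [22]

Both algorithms modify Algorithm 4 of [22]. They take projected first-order steps on $f_t$, where that algorithm differentiates normalized weights or takes Newton steps. In addition, Algorithm 2 passes a single parameter from one iteration to the next.

## 5. Finite-Particle Analysis of Inner-Loop Updates

**Theorem 3** (Competing with the Best Parameter)**.** *Under Assumptions 1 and 2, if $4\eta\|A\|\le1$, then Algorithm 1 satisfies*

$$\ell^*-\mathbb E\hat\ell\le\frac{D^2}{2\eta}+2\eta VT+\frac{K^3T}J\,e^{D^2/(2\eta)}.$$

*In particular, if $J\ge2$ and $\log J\ge4\|A\|D^2$, the choice $\eta=D^2/\log J$ gives*

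$$\ell^*-\mathbb E\hat\ell\le\frac{\log J}2+T\Big(\frac{2VD^2}{\log J}+\frac{K^3}{\sqrt J}\Big).\tag{4}$$

*Proof.* Write $h_t=h^{\theta^*}_{t,T}$ and $U_t(x,\theta)=h_t(x)\psi_\eta(\theta)$, with $c=1$. Given the past, $\hat{\mathcal L}_t\,\mu_t(U_t)$ is the average of the i.i.d. variables $\xi_j=w_{t,j}U_t(x_{t,j},\theta_{t,j})$. The ratio of any two of their possible values is at most $\rho=K^3e^{D^2/(2\eta)}$.

For a parent $(x,\theta)$, Lemma 2 gives

$$\begin{aligned}\mathbb E[\xi_j\mid x,\theta]&=\int e^{f_t(\theta,x,z)}\,h_t(\Psi_t(x,z))\,\mathbb E_\zeta\psi_\eta(\theta^+)\,\nu_t(x,dz)\\&\ge e^{-2\eta V}\psi_\eta(\theta)\int e^{f_t(\theta^*,x,z)}\,h_t(\Psi_t(x,z))\,\nu_t(x,dz)\\&=e^{-2\eta V}U_{t-1}(x,\theta).\end{aligned}$$

By Lemma 1(a),

$$\mathbb E\log\hat{\mathcal L}_t+\mathbb E\log\mu_t(U_t)\ge\mathbb E\log\mu_{t-1}(U_{t-1})-2\eta V-\rho/J.$$

Sum over $t$, and use $\mu_T(U_T)\le1$ and $\mu_0(U_0)\ge\mathcal L(\theta^*)e^{-D^2/(2\eta)}$. □

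Theorem 3 concerns the forecasts of a moving swarm. Iterating over the same data turns it into a statement about the parameters.

**Corollary 4** (Global Convergence of the Swarm)**.** *Suppose Assumptions 1 and 2 hold and $4\eta TV\le1$. Run $M$ passes of Algorithm 1, and let $\mu^{(m)}$ be the parameter swarm at the start of pass $m$. Then*

$$\frac1M\sum_{m=1}^M\mathbb E\big[\ell^*-\log\mu^{(m)}(\mathcal L)\big]\le\frac{D^2}{2\eta M}+5\eta VT^2+\frac{K^3T}J\,e^{D^2/(2\eta)}.$$

*Proof.* The model made of $M$ independent copies of the original satisfies the same assumptions and has maximum $M\ell^*$. Theorem 3 therefore bounds $M\ell^*-\sum_m\mathbb E\hat\ell^{(m)}$, where $\hat\ell^{(m)}$ is the output of pass $m$. It remains to show that

$$\mathbb E\hat\ell^{(m)}\le\mathbb E\log\mu^{(m)}(\mathcal L)+3\eta VT^2.\tag{5}$$

Within a pass, a line started at $\theta$ stays within distance $\eta\sum_{t\le T}(G+\|\zeta_t\|)$ of $\theta$. By unbiasedness and the Lipschitz bound on $f_t$,

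$$\mathbb E\big[e^{\hat\ell^{(m)}}\mid\mu^{(m)}\big]\le\mu^{(m)}(\mathcal L)\,e^{\eta G^2T^2}\big(\mathbb Ee^{\eta GT\|\zeta\|}\big)^T.$$

Gaussian concentration [6] gives $\log\mathbb Ee^{a\|\zeta\|}\le2a\sqrt{\operatorname{tr}A}+2a^2\operatorname{tr}A$ for $a\ge0$. Since $2G\sqrt{\operatorname{tr}A}\le V$, the logarithm of the factor multiplying $\mu^{(m)}(\mathcal L)$ is at most $2\eta VT^2+\eta^2V^2T^3/2\le3\eta VT^2$. Jensen's inequality gives (5). □

For every $a>0$ we have $\ell^*-\log\mu(\mathcal L)\ge(1-e^{-a})\,\mu\{\ell\le\ell^*-a\}$. So the corollary bounds the average mass of the swarm outside any neighborhood of the global maximizers.

## 6. Finite-Particle Analysis of Outer-Loop Updates

Corollary 4 needs a step size that shrinks with $T$, and hence a number of particles exponential in a power of $T$. Algorithm 2 removes $T$ from the exponent.

### 6.1. Bounding the Filter

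**Lemma 5** (Accuracy of One Pass)**.** *Under Assumptions 2 and 3, run the bootstrap filter at $\theta$.*

*(a) For $a>0$,*

$$\mathbb P\big(|\hat\ell-\ell(\theta)|>K^3T/J+a\big)\le2\exp\Big(-\frac{2Ja^2}{K^6T}\Big).$$

*(b) Given $t$, the law $Q_t^\theta$ of the value $s$ drawn in Algorithm 2 satisfies $Q_t^\theta\ge e^{-\delta}\pi_t^\theta$, where*

$$\delta=\frac{(2B+1)K^3}J+8\log K\,\Big(\frac{K^2-1}{K^2+1}\Big)^{B-1}.$$

*Proof.* We drop $\theta$ from the notation.

(a) We have the telescoping sum

$$\hat\ell-\ell=\sum_{t=1}^T\log\frac{\hat{\mathcal L}_t\,\mu_t(h_{t,T})}{\mu_{t-1}(h_{t-1,T})}.$$

Given the past, each ratio is an average of $J$ i.i.d. variables with mean one, to which Lemma 1 applies with $\rho=K^3$. By Lemma 1(a), each term has conditional mean in $[-K^3/J,0]$. By Lemma 1(c), the sum of the centered terms has moment generating function at most $\exp(s^2K^6T/(8J))$. Chernoff's bound finishes the proof.

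(b) Put $r_0=\max(t-B-1,0)$ and $u=\min(t+B,T)$, and fix a bounded function $\varphi\ge0$. Regard $\mu_r$ as a measure on ancestral lines. For $r_0\le r\le u$, define

$$H_r=\mathbb E\Big[\varphi(S_t)\prod_{i=r+1}^ug_i(S_i)\ \Big|\ S_{1:r}\Big],\qquad F_r=\frac{\mu_r(H_r)}{\mu_r(h_{r,u})},$$

where the expectation is under the simulator. Then $\mathbb EF_u=Q_t(\varphi)$. Apply Lemma 1(b) to the values of $w_{r,j}H_r$ and $w_{r,j}h_{r,u}$ at the particles. It shows that the conditional mean of $F_r$ is at least $e^{-K^3/J}F_{r-1}$. Hence

$$Q_t(\varphi)\ge e^{-(2B+1)K^3/J}\,\mathbb EF_{r_0}.$$

Now $F_{r_0}$ is the mean of $\varphi$ under the probability measure proportional to

$$m(dx)\,e^{f_t(x,z)}\,h_{t,u}(\Psi_t(x,z))\,\nu_t(x,dz),\qquad m=\mu_{r_0}R_{r_0+1}\cdots R_{t-1}.$$

The law $\pi_t$ has the same form, with $m'=\delta_{x_0}R_1\cdots R_{t-1}$ in place of $m$ and $h_{t,T}$ in place of $h_{t,u}$.

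In each of the pairs $(m,m')$ and $(h_{t,u},h_{t,T})$, the two members are either equal or images under the same $B$ kernels. By (2) and Section 2.4, their Hilbert distance is at most $\Delta=4\log K\,((K^2-1)/(K^2+1))^{B-1}$. The two probability measures are therefore within Hilbert distance $2\Delta$, and $F_{r_0}\ge e^{-2\Delta}\pi_t(\varphi)$. □

### 6.2. Decoupling the Timesteps

Identity (1) involves the whole path, while Algorithm 2 sees one timestep. We connect them by hypercontractivity, in the manner of the checkerboard estimates of [13].

**Lemma 6** (Decoupling)**.** *Under Assumptions 2 and 3, put $c=4+4K^4(1+4\log K)$. For all $\theta$ and all bounded positive functions $\varphi_t$,*

$$\mathbb E_{\pi^\theta}\prod_{t=1}^T\varphi_t(S_t)\le\prod_{t=1}^T\pi_t^\theta(\varphi_t^c)^{1/c}.$$

*Proof.* All norms and expectations refer to $\pi^\theta$, under which $(S_t)$ is Markov. The law of $X_{t+1}$ given $X_t=x$ is $R_{t+1}(x,dx')h_{t+1,T}(x')/h_{t,T}(x)$. Changing $x$ changes it by a factor of at most $k=K^4$. Also $S_t$ determines $X_t$, and $S_{t+2}$ depends on the past only through $X_{t+1}$. So the kernel $P$ from $S_t$ to $S_{t+2}$ has density in $[1/k,k]$ with respect to $\pi_{t+2}$.

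Let $v\ge0$ have mean one under $\pi_{t+2}$. Then $0\le Pv\le k$. We can write $P=k^{-1}\pi_{t+2}+(1-k^{-1})P'$, where $P'$ is a Markov kernel with $\pi_tP'=\pi_{t+2}$. This gives

$$\operatorname{Var}(Pv)\le(1-1/k)^2\operatorname{Var}(v)\le e^{-2/k}\operatorname{Var}(v).$$

Put $\gamma=2/(k(1+\log k))$, so that $(1+\gamma)k^\gamma\le e^{2/k}$. Taylor's theorem on $[0,k]$ yields

$$\mathbb E(Pv)^{2+\gamma}\le1+\frac{2+\gamma}2(1+\gamma)k^\gamma\operatorname{Var}(Pv)\le1+\frac{2+\gamma}2\operatorname{Var}(v)\le\|v\|_2^{2+\gamma}.$$

By homogeneity, $\|Pv\|_{2+\gamma}\le\|v\|_2$ for all $v\ge0$.

With $r=2+4/\gamma$, Hölder's inequality gives $\|\varphi\,Pv\|_2\le\|\varphi\|_r\|v\|_2$. Backward induction then shows that $\mathbb E\prod\varphi_t\le\prod\|\varphi_t\|_r$ when the products run over even $t$ only, or over odd $t$ only. Apply this to $\varphi_t^2$ and combine the two parities by Cauchy–Schwarz. The resulting exponent is $2r=c$. □

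### 6.3. Convergence Analysis

**Theorem 7** (Global Likelihood Maximization)**.** *Suppose Assumptions 1–3 hold, and let $c$ be as in Lemma 6. Fix $\epsilon\in(0,1]$ and $\alpha\in(0,1/2]$. Choose the step sizes and the number of iterations in one of two ways.*

*(a) Take $\eta_m=\epsilon/(16V)$ and*

$$M=\Big\lceil\frac{15\log(2/\alpha)}\epsilon\,\exp\Big(\frac{16cVD^2}\epsilon\Big)\Big\rceil.$$

*(b) If $A=0$ and $\lambda>0$, put $a=2cG^2/\lambda$ and $n=\lceil(12(a+1)/\epsilon)^2\rceil$. Let the step sizes cycle through $1/(\lambda k)$ for $k=1,\dots,n$, and take*

$$M=\Big\lceil2\log(2/\alpha)\,\big(20(a+1)/\epsilon\big)^{2a+2}\Big\rceil.$$

*There are constants $C_1,C_2$, depending only on $K$, such that with $B=\lceil C_1\log(2/\epsilon)\rceil$ and $J\ge C_2\epsilon^{-2}\log(M/\alpha)$, Algorithm 2 satisfies*

$$\mathbb P\big(\ell(\hat\theta)\ge\ell^*-\epsilon T\big)\ge1-\alpha$$

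*from every starting point.*

The algorithm uses $MJT$ simulator calls and $M$ gradients and projections. The prescribed $M$ and $J$ depend on neither $p$ nor $T$. Taking $\epsilon=1/T$ in (b) gives the global maximum to within one log-likelihood unit, at a cost polynomial in $T$ for fixed $K$ and $G^2/\lambda$.

*Proof.* **One iteration.** Condition on $\theta_m=\theta$, let $\eta$ be the step size, and put $\varphi_t(s)=\exp(f_t(\theta^*,s)-f_t(\theta,s))$. Lemma 5(b), the arithmetic–geometric mean inequality, Lemma 6 and (1) give in turn

$$\frac1T\sum_{t=1}^TQ_t^\theta(\varphi_t^c)\ge e^{-\delta}\prod_{t=1}^T\pi_t^\theta(\varphi_t^c)^{1/T}\ge e^{-\delta}\Big(\mathbb E_{\pi^\theta}\prod_{t=1}^T\varphi_t\Big)^{c/T}=e^{-\delta+c(\ell^*-\ell(\theta))/T}.$$

Both choices of step size satisfy $4\eta\|A\|\le1$. By Lemma 2,

$$\mathbb E\,\psi_\eta(\theta_{m+1})\ge\psi_\eta(\theta)\exp\Big(c\,\frac{\ell^*-\ell(\theta)}T+\frac{c\lambda}2\|\theta-\theta^*\|^2-2c\eta V-\delta\Big).\tag{6}$$

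Choose $C_1$ and then $C_2$ large enough that $\delta\le\epsilon/8$.

Let $\mathcal G=\{\theta:\ell(\theta)\ge\ell^*-\epsilon T/2\}$. Split the run into rounds of $n$ iterations, where $n$ for case (a) is chosen below. Condition on the start of a round, write $\vartheta_0,\vartheta_1,\dots$ for its iterates, and let $\tau=\min\{k:\vartheta_k\in\mathcal G\}$.

**One round in case (a).** We may take $\lambda=0$. Outside $\mathcal G$, the exponent in (6) is at least $c\epsilon/2-c\epsilon/8-\epsilon/8\ge\epsilon/4$. So $\psi_\eta(\vartheta_k)e^{-k\epsilon/4}$, stopped at $\tau$, is a submartingale. With $\Lambda=8cVD^2/\epsilon$ we have $e^{-\Lambda}\le\psi_\eta\le1$. Optional stopping gives

$$e^{-\Lambda}\le\mathbb P(\tau<n)+e^{-n\epsilon/4}.$$

Take $n=\lceil4(\Lambda+1)/\epsilon\rceil\le5e^\Lambda/\epsilon$. Then $\mathbb P(\tau<n)\ge e^{-\Lambda}/2$.

**One round in case (b).** Put $\psi^{(k)}(\theta)=\exp(-c\lambda k\|\theta-\theta^*\|^2/2)$, so that $\psi^{(0)}=1$. If $\vartheta_{k-1}\notin\mathcal G$, then (6) with $\eta=1/(\lambda k)$ gives

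$$\mathbb E\big[\psi^{(k)}(\vartheta_k)\mid\vartheta_{k-1}\big]\ge\psi^{(k-1)}(\vartheta_{k-1})\,e^{\epsilon/4-a/k}.$$

So $\psi^{(k)}(\vartheta_k)\exp(a\sum_{i\le k}1/i-k\epsilon/4)$, stopped at $\tau\wedge n$, is a submartingale starting at one. With $\Lambda=a\log(en)$, optional stopping gives

$$1\le e^{\Lambda}\big(\mathbb P(\tau<n)+e^{-n\epsilon/4}\big).$$

Since $\log(en)\le2\sqrt n$, we have $n\epsilon/4\ge3(a+1)\sqrt n\ge\Lambda+1$. Again $\mathbb P(\tau<n)\ge e^{-\Lambda}/2$.

**Repetition.** In both cases, $\lceil2e^\Lambda\log(2/\alpha)\rceil$ rounds contain an iterate in $\mathcal G$ with probability at least $1-\alpha/2$. They take at most $3ne^\Lambda\log(2/\alpha)$ iterations. This is at most $M$, by $n\le5e^\Lambda/\epsilon$ in case (a) and by $en\le(20(a+1)/\epsilon)^2$ in case (b).

**Selection.** Since $K^3/J\le\epsilon/8$, Lemma 5(a) gives

$$\mathbb P\Big(\max_{m\le M}|\hat\ell_m-\ell(\theta_m)|>\frac{\epsilon T}4\Big)\le2M\exp\Big(-\frac{J\epsilon^2T}{32K^6}\Big).$$

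This is at most $\alpha/2$ when $C_2$ is large enough. If some iterate lies in $\mathcal G$ and all errors are at most $\epsilon T/4$, then $\ell(\hat\theta)\ge\ell^*-\epsilon T$. □

### 6.4. Models without Strong Mixing

**Corollary 8** (Bounded Influence Suffices)**.** *Suppose Assumptions 1 and 2 hold and $\epsilon\in(0,1]$. Algorithm 2, applied to a blocked version of the model, returns $\hat\theta$ with $\ell(\hat\theta)\ge\ell^*-\epsilon T$ with probability at least $3/4$. It uses at most $T\exp(C(1+VD^2)/\epsilon^2)$ simulator calls, where $C$ depends only on $K$.*

*Proof.* Fix one latent trajectory $(\bar x_t)$ starting at $x_0$. Cut time into $T'=\lceil T/b\rceil$ blocks $(r,u]$ of length at most $b=\lceil8\epsilon^{-1}\log K\rceil$. The blocked model restarts each block at $\bar x_r$ and treats it as a single timestep. Its log-likelihood is $\ell'(\theta)=\sum\log h^\theta_{r,u}(\bar x_r)$, summed over blocks.

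The true likelihood is the product over blocks of the average of $h^\theta_{r,u}$ under the exact filter at time $r$. The first factors of the two likelihoods agree, and the others differ by a factor of at most $K^2$. Hence $|\ell-\ell'|\le2(T/b)\log K\le\epsilon T/4$.

Put $\epsilon'=\min(1,\epsilon T/2)$. Since $b\ge4/\epsilon$, we have $\epsilon'T'\le\epsilon T/2$. It therefore suffices to maximize $\ell'$ to within $\epsilon'T'$.

The blocked model satisfies Assumption 1 with $V'\le\min(b,T)^2V$, so that $V'/\epsilon'\le b^2V$. It satisfies Assumption 2 with $K^b$ in place of $K$. Its timesteps are independent, so Lemma 6 holds with $c=1$ and Lemma 5 holds without the second term of $\delta$. The proof of Theorem 7(a) now applies with

$$B=1,\qquad M=O\big(\epsilon^{-1}e^{16b^2VD^2}\big),\qquad J=O\big(K^{6b}\epsilon^{-2}\log M\big).$$

This gives the stated cost. For a reparametrized simulator, one further run along the fixed noise supplies all the block starts in each iteration. □

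## 7. Lower Bounds

### 7.1. Optimality of the Exponents

A **query** names a point $\theta\in\Theta$. It is answered with $q_t(z|x,\theta)$, $p(y|s,\theta)$ and their derivatives at $\theta$, for all values of the other arguments. Thus any amount of simulation at one parameter counts as one query. Algorithm 1 makes at most $JT$ queries, and Algorithm 2 makes $M$.

We use the hidden-bump method of Nemirovski and Yudin [18], with a latent variable that makes the complete-data terms concave.

**Theorem 9** (Query Complexity)**.** *Let $\Gamma=G^2D^2$, $p\ge\Gamma/36$, $0<\epsilon\le1/4$ and $r^2=4320\,p\epsilon/\Gamma$. For every $T$ there is a random model and dataset in dimension $p$, satisfying Assumptions 1–3 with $A=0$, $\lambda=G^2/(45p)$ and $K=2$, with the following properties.*

*(a) Any algorithm making $n$ queries returns a point with $\ell\ge\ell^*-\epsilon T$ with probability at most $(n+1)r^p$.*

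*(b) Any sequential forecaster making $n$ queries has expected log score at most $\ell^*-T(3\epsilon/2-2nr^p)$.*

*Proof.* Rescaling $\theta$ preserves $\Gamma$ and $G^2/\lambda$, so take $\Theta$ to be the unit ball and $D=2$. Put $\gamma=G/(3\sqrt p)\le1$, so that $r^2=120\epsilon/\gamma^2$. Let $v$ be uniform on $\Theta$, and let $\sigma_1,\dots,\sigma_T$ be independent uniform signs. Define

$$\beta(\theta)=2\epsilon\big(1-\|\theta-v\|^2/r^2\big)_+^3.$$

The state is constant, $z\in\{-1,1\}^p$, $y\in\{-1,1\}$, and

$$q_t(z|\theta)=\prod_{i=1}^p\frac{e^{\gamma\theta_iz_i}}{2\cosh(\gamma\theta_i)},\qquad p(y_t|\theta)=\frac{e^{y_t\sigma_t\beta(\theta)}}{2\cosh\beta(\theta)}.$$

The data are $y_t^*=\sigma_t$. Then $g_t\in[1/2,1]$, so Assumptions 2 and 3 hold with $K=2$.

Direct differentiation gives $\|\nabla\beta\|\le4\epsilon/r$ and $\|\nabla^2\beta\|\le12\epsilon/r^2$. Using $\cosh^{-2}(1)>2/5$,

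$$\|\nabla f_t\|\le2\gamma\sqrt p+\frac{8\epsilon}r\le G,\qquad\nabla^2f_t\preceq\Big(-\frac{2\gamma^2}5+\frac{24\epsilon}{r^2}\Big)I=-\frac{\gamma^2}5I.$$

This is Assumption 1 with the stated constants.

If $\|\theta-v\|>r$, then $\ell(\theta)=-T\log2$. On the other hand,

$$\ell^*=\ell(v)=T\big(2\epsilon-\log\cosh2\epsilon-\log2\big)\ge T\big(3\epsilon/2-\log2\big).$$

Run the algorithm with the same data and random numbers, but answer its queries as if $\beta=0$. This null run is independent of $v$, so each point it names is within distance $r$ of $v$ with probability at most $r^p$. Unless some query is that close, the true run agrees with the null run. Counting the output as one more point proves (a).

In the null run, the forecast $\hat p_t$ is independent of $\sigma_t$. In the true run, therefore, $\mathbb E\hat p_t(\sigma_t)\le1/2+nr^p$. Jensen's inequality gives $\mathbb E\log\hat p_t(\sigma_t)\le-\log2+2nr^p$, which proves (b). □

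Three choices of $p$ and $\epsilon$ match the three upper bounds.

1. Let $\epsilon\le10^{-5}\min(1,\Gamma)$ and $p=\lfloor\Gamma/(32000\epsilon)\rfloor$, so that $r\le1/e$. Success with probability $1/2$ requires $n+1\ge\frac12\exp(G^2D^2/(64000\epsilon))$. This matches the exponent in Theorem 7(a).
2. Fix $p$ and let $\epsilon\to0$. Then $n$ must grow at least like $\epsilon^{-G^2/(90\lambda)}$. So the degree of the polynomial in Theorem 7(b) must be linear in $G^2/\lambda$.
3. Let $n=JT$ be large, $p=\lceil3\log n\rceil$ and $\epsilon=\Gamma/(32000p)$. Every forecaster then falls short of $\ell^*$ by an amount of order at least $TG^2D^2/\log(JT)$. This matches (4) when $J$ is a fixed positive power of $T$.

### 7.2. Comparison with IF2 and Exact Gradients

Call a search **likelihood-driven** if it chooses its trial parameters in $\Theta$, and its output, using only:

- its own random numbers;
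- the weights of particles simulated at earlier trials;
- the exact values and derivatives of $\ell$ at earlier trials.

This includes IF2 confined to $\Theta$, with any cooling schedule. It also includes exact gradient or Newton ascent with random restarts, and any succession of these methods.

**Proposition 10** (Exponential Separation)**.** *For all $p\ge2$ and $T$, there is a random model satisfying Assumptions 1–3 with $A=0$, $G=3$ and $D=K=2$, on which every likelihood-driven search with $n$ trial parameters reaches $\ell^*-T/100$ with probability at most $(n+1)e^{-p/8}$.*

*Proof.* Let $\Theta$ be the unit ball and let $v$ be uniform on the unit sphere. Write $a=v^\top\theta$. Let $X_t=Z_t\in\{-1,1\}$, and take binary observations with

$$q_t(z|\theta)=\frac{e^{za}}{2\cosh a},\qquad g_t(z,\theta)=\frac12\exp\Big(\mathbf 1\{z=1\}\frac{(a-1/2)_+^3}{10}\Big).$$

As a function of $a\in[-1,1]$, $f_t$ has slope at most $3$ in absolute value and second derivative at most $-2/5+3/10<0$. The states are independent and $g_t\in[1/2,1]$. So the assumptions hold.

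Where $a<1/2$, every weight is $1/2$ and $\ell=-T\log2$. At $\theta=v$ we have $\mathbb P(Z_t=1)>0.88$, so $\ell(v)/T+\log2\ge\log(1+0.88/80)>1/100$.

For fixed $\theta\in\Theta$, the spherical cap bound [4, Lemma 2.2] gives $\mathbb P(v^\top\theta\ge1/2)\le e^{-p/8}$. Compare with the null run in which all weights are $1/2$ and $\ell$ is constant, as in Theorem 9(a). □

On these same models, Theorem 7(a) succeeds with numbers of particles and iterations that depend on neither $p$ nor $T$. On the plateau the exact gradient is zero, while the gradient along a single ancestral line is a nonzero multiple of $v$.

## 8. Discussion

Under Assumptions 1 and 2, we have shown that:

1. Derivative updates retain the global search of iterated filtering, and need no random walk when the complete-data terms are concave.
2. The cost of the search is governed by $VD^2/\epsilon$ rather than by the number of parameters.
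3. For concave terms and strongly mixing models, the exponent has optimal order, and the gain over IF2 can be exponential in $p$.

### 8.1. Obstacles and Limitations

The bounds are worst-case, their constants are large, and we report no experiments. Theorem 9 shows that exponential dependence on $1/\epsilon$ cannot be avoided, but it does not address the dependence on $K$.

The results are dimension-free only when $G$, $D$, $K$ and $\operatorname{tr}A$ are. If the complete-data terms have positive curvature of order one in every direction, then $\operatorname{tr}A$ is of order $p$. Bounded gradients and weight ratios also exclude many models on unbounded state spaces.

For reparametrized simulators, Algorithm 1 must in general rerun the stored noise after each parameter change. We do not know whether the exponent in Corollary 8 is optimal.

### 8.2. Future Work

The Newton steps proposed in [22] are not covered here, since a particle-dependent metric changes the potential in Lemma 2. It also remains open whether Algorithm 1 can return a near-maximizer from stationary data with the exponent of Theorem 7(a).
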